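\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz,hyperref}
\usepackage[square,comma,numbers]{natbib}

\def\ci{\!\perp\!}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title[]{Worst-Case Bias of Multiple Imputation Under Outcome-Independent MNAR Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the worst-case large-sample bias of multiple imputation with a saturated model, when exposure and outcome are binary and categorical confounders are missing not at random. The missingness mechanism is outcome-independent, and varies with the confounders by at most a factor $\Gamma$. If the confounders go missing together, we obtain the worst case for the risk difference in closed form. It is at most $5/8$ of that of complete case analysis. If they go missing separately, the ranking can reverse. Assume overlap, at least a fraction $\delta$ of complete cases, and a fixed family of incomplete patterns none of which is rare. For small $\gamma=\log\Gamma$, the worst case then has order $\gamma$, $\min(\gamma/\sqrt\delta,\sqrt\gamma)$ or $\min(\gamma/\sqrt\delta,1)$, according to whether the family has a largest member, is otherwise acyclic, or is cyclic.
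\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (E) {$E$};
\node at (4,0) (D) {$D$};
\node at (2,3) (U) {$U$};
\node at (2,1) (R) {$R$};
\path[->] (E) edge (D);
\path[->] (U) edge (E);
\path[->] (U) edge (D);
\path[->] (U) edge[dashed] (R);
\path[->] (E) edge[dashed] (R);
\end{tikzpicture}
\caption{Outcome-independent MNAR confounding.}\label{fig:graph}
\end{figure}

\section{Introduction}\label{sec:introduction}

We consider the causal graph in Figure \ref{fig:graph}, which we take from Pe\~na \cite{Pena2024}. The exposure $E$ and the outcome $D$ are binary and always recorded. The confounder $U$ has any finite number of categories, and it is recorded when $R=0$ but not when $R=1$. Because of the edge from $U$ to $R$, it is missing not at random (MNAR) rather than missing at random (MAR) \cite{MohanPearl2021}. The graph implies $R \ci D | E,U$, which is known as outcome-independent missingness \cite{DingGeng2014,Yang2019}.

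Pe\~na bounds the causal effect in this graph, and uses the bounds to assess complete case analysis and a version of multiple imputation \cite{Rubin1987}. In his simulations, imputation gets the direction of the effect wrong less often (7.5\% against 9.3\%), and it leaves the bounds less often (8.9\% against 15.4\%). These figures are averages over random distributions with a ternary confounder. They suggest a question that we have not seen asked. If missingness depends on the confounders by at most a factor $\Gamma$, how wrong can multiple imputation be, and is it safer than discarding the incomplete cases?

We answer this for a saturated imputation model and an infinite sample. With the single indicator $R$ in Figure \ref{fig:graph}, the worst-case bias of the risk difference is exactly
\[
B(\Gamma)=\frac{1}{\Gamma-1}\Big(\Gamma+1-\frac{4\Gamma^{3/4}}{1+\sqrt\Gamma}\Big).
\]
This lies between $1/2$ and $5/8$ of the worst case for complete case analysis. For the risk ratio, on the other hand, imputation has the larger worst case.

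When several confounders can be missing separately, imputation can lose its advantage for the risk difference too. Under overlap, and provided that no incomplete pattern is rare, we determine its worst-case bias up to constant factors for every family of patterns (Equation \ref{eq:main}). There are exactly three regimes. In the last one, which already occurs with three confounders, an arbitrarily small departure from MAR can cause a bias of constant size if complete cases are scarce enough.

Previous comparisons of the two methods rely mostly on particular models or on simulation, e.g., the works \cite{WhiteCarlin2010,Williamson2024}. The work \cite{Mathur2023} gives a sensitivity analysis for complete case estimates, whereas our concern is imputation. The work \cite{Troxel2004} approximates the effect of a small departure from MAR at a given parametric model, whereas our bounds hold uniformly over distributions and numbers of categories. Our parameter $\Gamma$ is of the type used in \cite{Rosenbaum1987,AronowLee2013}.

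The closest work that we know is \cite{Zou2026}. It bounds the asymptotic error of the nonparametric maximum likelihood estimator under nonmonotone MNAR in terms of the departure from MAR. That work and \cite{Morikawa2026} also give conditions weaker than MAR under which the error vanishes. Our first step with several indicators (Equation \ref{eq:pinsker}) is an error bound of the same kind. To our knowledge, the dependence on the family of patterns and the matching lower bounds are new. Finally, the link between acyclic families and the compatibility of marginal distributions is due to Vorob'ev \cite{Vorobev1962}. The work \cite{BerrettSamworth2023} uses compatibility to test whether data are missing completely at random, which differs from our aim of bounding a bias.

Section \ref{sec:one} treats one missingness indicator and Section \ref{sec:several} treats several, with examples in Sections \ref{sec:example} and \ref{sec:example2}. Section \ref{sec:discussion} discusses the scope of the results. The distributions that establish sharpness are constructed in the appendix.

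\section{Bounds for One Indicator}\label{sec:one}

As in \cite{Pena2024}, we read the graph as a structural equation model with independent errors, and assume that $p(D,E,U,R=0)>0$. Write $D_e$ for the potential outcome under $E=e$, and let $q_e(u)=p(D=1|E=e,U=u)$. Adjusting for $U$ gives
\begin{equation}\label{eq:po}
p(D_e=1)=p(D=1,E=e)+p(E=1-e)\,x_e
\end{equation}
where $x_e=\sum_u q_e(u)\,p(u|E=1-e)$. We denote the resulting risk difference and risk ratio by $RD_{true}$ and $RR_{true}$. We assume that, for some $\Gamma>1$,
\begin{equation}\label{eq:Gamma}
p(R=r|e,u)\le\Gamma\,p(R=r|e,u')\quad\text{for all } r,e,u,u'
\end{equation}
and we write $\gamma=\log\Gamma$. The limit $\Gamma=1$ is a MAR mechanism. The bounds in this section use Equation \ref{eq:Gamma} only for $r=0$.

With a saturated model, multiple imputation draws each missing value from $p(U|D,E,R=0)$. In an infinite sample, the completed data therefore follow
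\begin{equation}\label{eq:MI}
\tilde p(d,e,u)=p(d,e)\,p(u|d,e,R=0)=p(d,e,u)\,\frac{p(R=0|e,u)}{p(R=0|d,e)}
\end{equation}
where the last equality uses outcome independence. Computing $q_e$, $x_e$ and the two contrasts from $\tilde p$ yields $\tilde q_e$, $\tilde x_e$, $RD_{MI}$ and $RR_{MI}$. Since $\tilde p(D,E)=p(D,E)$, it suffices to compare $\tilde x_e$ with $x_e$.

Imputation distorts both factors in $x_e$. Consider the risks first. By Equation \ref{eq:MI},
\begin{equation}\label{eq:odds}
\frac{\tilde q_e(u)}{1-\tilde q_e(u)}=\frac{q_e(u)}{1-q_e(u)}\cdot\frac{p(R=0|D=0,E=e)}{p(R=0|D=1,E=e)}.
\end{equation}
The last ratio is at most $\Gamma$, because its numerator and denominator are averages of $p(R=0|e,u)$. Thus $\tilde q_e\le T(q_e)$, where
\[
T(z)=\frac{\Gamma z}{1+(\Gamma-1)z}
\]
is the increasing and concave map that multiplies odds by $\Gamma$.

Consider now the weights. Let $\Ex_d$ denote expectation under $p(U|D=d,E=1-e)$, and let
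\[
\rho_d(u)=\frac{p(R=0|E=1-e,U=u)}{p(R=0|D=d,E=1-e)}.
\]
Then
\begin{equation}\label{eq:x}
\begin{aligned}
x_e&=\sum_d p(d|E=1-e)\,\Ex_d[q_e],\\
\tilde x_e&=\sum_d p(d|E=1-e)\,\Ex_d[\rho_d\,\tilde q_e].
\end{aligned}
\end{equation}
Fix $d$ and drop it from the notation. We have $\Ex\rho=1$, and $\ell\le\rho\le\Gamma\ell$ for some $\ell>0$. Any function $z(U)$ with values in $[0,1]$ satisfies $\Ex[\rho z]\le\Gamma\ell\,\Ex z$ and $1-\Ex[\rho z]\ge\ell(1-\Ex z)$, whence
\begin{equation}\label{eq:T}
\Ex[\rho z]\le T(\Ex z).
\end{equation}
Taking $z=T(q_e)$ and applying Jensen's inequality, first over $U$ and then over $d$, gives
\begin{equation}\label{eq:mult}
\tilde x_e\le T(T(x_e)).
\end{equation}

On the additive scale we can do better, because the two distortions cannot both be maximal. Put $y=1+(\Gamma-1)q_e$. Then
\begin{equation}\label{eq:amgm}
(\Gamma-1)\big(\rho\,T(q_e)-q_e\big)=\Gamma\rho+1-\Big(\frac{\Gamma\rho}{y}+y\Big)\le\Gamma\rho+1-2\sqrt{\Gamma\rho}.
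\end{equation}
Moreover, $(\sqrt\rho-\sqrt\ell)(\sqrt{\Gamma\ell}-\sqrt\rho)\ge0$. Taking expectations, as in the usual proof of Kantorovich's inequality, we get
\begin{equation}\label{eq:kant}
\Ex\sqrt\rho\ge\frac{1+\ell\sqrt\Gamma}{(1+\sqrt\Gamma)\sqrt\ell}\ge\frac{2\Gamma^{1/4}}{1+\sqrt\Gamma}.
\end{equation}
Equations \ref{eq:x}, \ref{eq:amgm} and \ref{eq:kant} imply that $\tilde x_e-x_e\le B(\Gamma)$.\footnote{A similar optimization arises when composing bounded-range mechanisms in differential privacy \cite{Dong2020}.} Swapping the labels of $D$ gives the counterparts of this inequality and of Equation \ref{eq:mult} in the other direction. Altogether,
\begin{equation}\label{eq:xbound}
|\tilde x_e-x_e|\le B(\Gamma),\qquad\Gamma^{-2}\le\frac{\tilde x_e/(1-\tilde x_e)}{x_e/(1-x_e)}\le\Gamma^2.
\end{equation}
Through Equation \ref{eq:po}, these inequalities turn the output of multiple imputation into bounds for $p(D_0=1)$ and $p(D_1=1)$, and so for any contrast between them. In particular,
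\begin{equation}\label{eq:one}
\boxed{\;|RD_{MI}-RD_{true}|\le B(\Gamma),\qquad\Gamma^{-4}\le\frac{RR_{MI}}{RR_{true}}\le\Gamma^4.\;}
\end{equation}
This holds for any number of categories, and it needs no overlap condition. Neither $B(\Gamma)$ nor $\Gamma^4$ can be replaced by a smaller constant (see the appendix).

We now compare this with complete case analysis, which recovers $q_e$ correctly. We let it adjust for $\sum_e p(e)\,p(U|e,R=0)$, so that it too is unbiased when $\Gamma=1$. These weights are within a factor $\Gamma$ of $p(U)$. Moreover, the argument for Equation \ref{eq:T} applies under $p(U|e)$, and $\max_z(T(z)-z)=\tanh(\gamma/4)$. Using it with $z=(1\pm(q_1-q_0))/2$ gives the elementary bounds
\begin{equation}\label{eq:CC}
|RD_{CC}-RD_{true}|\le2\tanh(\gamma/4),\qquad\Gamma^{-2}\le\frac{RR_{CC}}{RR_{true}}\le\Gamma^2.
\end{equation}
The first constant is sharp, and adjusting for $p(U|R=0)$ instead does not lower it (see the appendix). With $C=\cosh(\gamma/4)$, we can write
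\[
B(\Gamma)=\frac{\cosh(\gamma/2)-1/C}{\sinh(\gamma/2)}=\Big(1+\frac{1}{2C(C+1)}\Big)\tanh(\gamma/4).
\]
Therefore, the ratio between the worst-case biases of $RD_{MI}$ and $RD_{CC}$ decreases from $5/8$ to $1/2$ as $\Gamma$ grows. For the risk ratio, the ranking is the opposite.

\subsection{Example}\label{sec:example}

Suppose that no stratum of $(E,U)$ has more than 20\% of its values missing. Then Equation \ref{eq:Gamma} holds for $r=0$ with $\Gamma=1.25$, and the bias of $RD_{MI}$ is below $0.07$ however strong the confounding is. Likewise, $B(2)=0.214$. So a value $RD_{MI}=0.22$ cannot be explained away unless, within an exposure group, some category is more than twice as likely to be reported as another.

Note that $RR_{MI}$ results from analyzing the completed data in full. The version in \cite{Pena2024} takes $\tilde p(U)$ from the completed data, but it keeps the risks $q_e$. The distinction matters. In the income example of that work, Equation \ref{eq:MI} gives
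\begin{align*}
\tilde p(U)&=(0.704,0.210,0.086)\\
\tilde q_0&=(0.422,0.983,0.939)\\
\tilde q_1&=(0.680,0.186,0.117)
\end{align*}
and thus $RR_{MI}=0.90$, whereas the version in \cite{Pena2024} equals $2.01$ and $RR_{true}=0.88$. Equation \ref{eq:one} concerns the full analysis. The main result of the next section holds for both versions.

\section{Bounds for Several Indicators}\label{sec:several}

Let now $U=(U_1,\ldots,U_k)$ and $V=\{1,\ldots,k\}$. We replace $R$ with the set $O\subseteq V$ of the confounders that are recorded, so that $O=V$ marks a complete case. Let $\cH$ be a nonempty family of proper subsets of $V$, namely the incomplete patterns that may occur, and let $\cH^+=\cH\cup\{V\}$. The previous section corresponds to $\cH=\{\emptyset\}$. We assume that $O\ci D|E,U$, that $p(D,E,U,O=V)>0$, and that Equation \ref{eq:Gamma} holds with $O$ in the place of $R$. Note that Equation \ref{eq:CC} remains valid for every $\cH$.

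To describe multiple imputation, fix $(d,e)$ and write
\[
f=p(U|d,e),\qquad w_S=p(O=S|d,e),\qquad b^S=p(U_S|d,e,O=S)
\]
and $a=b^V$. A subscript on a distribution denotes a marginal, and patterns with $w_S=0$ are omitted from all sums. The saturated model fitted under MAR \cite{Schafer1997} is the distribution $g$ that maximizes
\begin{equation}\label{eq:L}
L(h)=\sum_{S\in\cH^+}w_S\sum_{u_S}b^S(u_S)\log h_S(u_S).
\end{equation}
Since $a>0$, the maximizer is unique and positive. Its first-order condition is
\begin{equation}\label{eq:foc}
\sum_{S\in\cH^+}w_S\,\frac{b^S(u_S)}{g_S(u_S)}=1\quad\text{for all }u.
\end{equation}
Multiplied by $g(u)$, this says that imputing from the conditionals of $g$ produces completed data with distribution $g$. Thus $\tilde p(d,e,u)=p(d,e)\,g(u)$, and we define $\tilde q_e$ and $RD_{MI}$ from $\tilde p$ as before.

Fix a constant $0<c\le1/(2|\cH|)$. For $1<\Gamma\le2$ and $0<\delta\le1/2$, let $W(\Gamma,\delta)$ be the supremum of $|RD_{MI}-RD_{true}|$ over all finite sets of categories and all distributions that satisfy the assumptions above, as well as
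\begin{gather}
c\le p(E=1|u)\le1-c\quad\text{for all }u,\label{eq:overlap}\\
p(O=V|e)\ge\delta\ \text{ and }\ p(O=S|e)\ge c\quad\text{for all }e\text{ and }S\in\cH.\label{eq:freq}
\end{gather}
We write $\lesssim$ for inequality up to a factor that depends only on $\cH$ and $c$, and $\asymp$ when it holds in both directions. The norm $\|\cdot\|$ is the sum of absolute values.

We call a family of patterns acyclic if it can be ordered as $S_1,\ldots,S_m$ so that, for every $i>1$, the set $S_i\cap(S_1\cup\cdots\cup S_{i-1})$ is contained in some $S_j$ with $j<i$. Otherwise, we call it cyclic. A largest member of a family is one that contains all the others. A family with a largest member is acyclic.

We start by reducing the problem to bounding $\|g-f\|$. Since $\sum_d(\tilde q_e(u)-d)\,\tilde p(d,e,u)=0$, we have
\begin{align*}
p(e,u)\,|\tilde q_e(u)-q_e(u)|&=\Big|\sum_d(\tilde q_e(u)-d)\big(p(d,e,u)-\tilde p(d,e,u)\big)\Big|\\
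&\le\sum_d|p(d,e,u)-\tilde p(d,e,u)|.
\end{align*}
Replacing $\tilde p(U)$ with $p(U)$ in $RD_{MI}$ changes it by at most $\|\tilde p-p\|$. Replacing next $\tilde q_e$ with $q_e$ changes it by at most $\|\tilde p-p\|/c$, because $p(u)\le p(e,u)/c$. Hence
\begin{equation}\label{eq:transfer}
|RD_{MI}-RD_{true}|\le(1+1/c)\max_{d,e}\|g-f\|.
\end{equation}

Our first bound holds for any $\cH$. By outcome independence and Equation \ref{eq:Gamma}, $\log(f_S/b^S)$ takes values in an interval of length $\gamma$. Hoeffding's lemma under $b^S$ then gives $\KL(b^S\|f_S)\le\gamma^2/8$. Since $L(g)\ge L(f)$, it follows that $\sum_Sw_S\KL(b^S\|g_S)\le\gamma^2/8$. By Pinsker's inequality and the triangle inequality,
\begin{equation}\label{eq:pinsker}
\|b^S-f_S\|\le\gamma/2,\qquad\|g_S-f_S\|\le\gamma/\sqrt{w_S}.
\end{equation}
Note that $w_S\ge p(O=S|e)/\Gamma$. Therefore, Equation \ref{eq:freq} implies that
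\begin{equation}\label{eq:general}
\|g-f\|\lesssim\gamma/\sqrt\delta,\qquad\|g_S-f_S\|\lesssim\gamma\quad\text{for all }S\in\cH.
\end{equation}

Suppose next that $\cH$ has a largest member $M$. The incomplete patterns enter $L(h)$ only through $h_M$, and so $g(u|u_M)=a(u|u_M)$. Then
\[
\|g-a\|=\|g_M-a_M\|\le\|g_M-f_M\|+\|f-a\|
\]
and Equations \ref{eq:pinsker} and \ref{eq:general} give
\begin{equation}\label{eq:largest}
\|g-f\|\lesssim\gamma.
\end{equation}

For acyclic families, we need a quantitative form of Vorob'ev's extension argument \cite{Vorobev1962}. Specifically, for every acyclic $\cG\subseteq\cH$ there is a distribution $h$ such that
\begin{equation}\label{eq:glue}
h_S=g_S\ \text{ for all }S\in\cG,\qquad\|h-f\|\le\sum_{S\in\cG}\|g_S-f_S\|.
\end{equation}
To construct it, order $\cG$ as in the definition of acyclicity. Draw $X\sim f$ and, for each $i$, draw $Z^i\sim g_{S_i}$ so that $Z^i\ne X_{S_i}$ with probability $\|g_{S_i}-f_{S_i}\|/2$. We define a random vector $Y$ in steps, starting with $Y_{S_1}=Z^1$. At step $i$, let $I=S_i\cap(S_1\cup\cdots\cup S_{i-1})$. If $Y_I=Z^i_I$, set $Y_{S_i}=Z^i$. Otherwise, let $y$ be the value of $Y_I$, and draw $Y_{S_i}$ from the distribution of $Z^i$ conditional on the event $\{Z^i_I=y,\,Y_I\ne y\}$. Both $Y_I$ and $Z^i_I$ have distribution $g_I$, since $I$ lies in an earlier pattern. So this event has the same probability as $\{Y_I=y,\,Z^i_I\ne y\}$, which shows that the step is well defined and that $Y_{S_i}\sim g_{S_i}$. After the last step, copy the remaining coordinates from $X$. Then $Y=X$ unless $Z^i\ne X_{S_i}$ for some $i$, and thus the distribution $h$ of $Y$ satisfies Equation \ref{eq:glue}.

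Now multiply Equation \ref{eq:foc} by $h(u)$ and sum over $u$. Each $S\in\cG$ contributes exactly $w_S$, which leaves
\[
\sum_{S\in\cH^+\setminus\cG}w_S\Big(\sum_{u_S}\frac{b^Sh_S}{g_S}-1\Big)=0.
\]
The function $\mu^S=\min(b^S,h_S)$ has total mass $1-\|b^S-h_S\|/2$, and $b^Sh_S\ge(\mu^S)^2$. Hence
\begin{align*}
\sum_{u_S}\frac{b^Sh_S}{g_S}-1&\ge\sum_{u_S}\frac{(\mu^S-g_S)^2}{g_S}-\|b^S-h_S\|\\
&\ge\|\mu^S-g_S\|^2-\|b^S-h_S\|
\end{align*}
where the last step is the Cauchy--Schwarz inequality. Let $S^*$ be a pattern of largest weight in $\cH^+\setminus\cG$. Combining the last two displays and dividing by $w_{S^*}$ gives
\[
\|\mu^{S^*}-g_{S^*}\|^2\le\sum_{S\in\cH^+\setminus\cG}\|b^S-h_S\|
\]
in which the weights no longer appear. Suppose that $\|g_S-f_S\|\le\eta$ for all $S\in\cG$, where $\gamma\le\eta\le2$. By Equations \ref{eq:pinsker} and \ref{eq:glue}, both the right-hand side and $\|\mu^{S^*}-f_{S^*}\|$ are $\lesssim\eta$. Consequently,
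\begin{equation}\label{eq:root}
\|g_{S^*}-f_{S^*}\|\lesssim\sqrt\eta.
\end{equation}
If $\cH$ is acyclic, we may take $\cG=\cH$, $S^*=V$ and $\eta\asymp\gamma$. This gives $\|g-f\|\lesssim\sqrt\gamma$ however small $\delta$ is.

Together with Equations \ref{eq:transfer}, \ref{eq:general} and \ref{eq:largest} and the trivial bound $W\le2$, this proves the upper bounds in our main result. For all $1<\Gamma\le2$ and $0<\delta\le1/2$,
\begin{equation}\label{eq:main}
\boxed{\;W(\Gamma,\delta)\asymp
\begin{cases}
\gamma&\text{if $\cH$ has a largest member,}\\
\min(\gamma/\sqrt\delta,\sqrt\gamma)&\text{if $\cH$ is acyclic without one,}\\
\min(\gamma/\sqrt\delta,1)&\text{if $\cH$ is cyclic.}
\end{cases}\;}
\end{equation}
The lower bounds are proved in the appendix. The distributions used there have $p(E=1|U)=1/2$, so poor overlap is not the cause of the bias. They also have $\tilde q_e=q_e$. Since Equation \ref{eq:transfer} clearly holds for the version of imputation in \cite{Pena2024}, Equation \ref{eq:main} holds for that version too. Recall that the bias of $RD_{CC}$ is at most $\gamma/2$. In the last two regimes, therefore, the worst case of imputation exceeds that of complete case analysis by an unbounded factor as $\gamma$ and $\delta$ tend to zero.

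Finally, suppose that we keep Equation \ref{eq:overlap} but drop Equation \ref{eq:freq}, so that any pattern may be rare and any incomplete pattern may be absent. Let $W_0(\Gamma)$ be the resulting worst-case bias. The proof of Equation \ref{eq:root} does not use Equation \ref{eq:freq}. If every subfamily of $\cH$ is acyclic, we can thus apply it repeatedly, starting from $\cG=\emptyset$ and $\eta=\gamma$, and adding $S^*$ to $\cG$ until $S^*=V$. This takes at most $|\cH|+1$ steps, so $W_0(\Gamma)\lesssim\gamma^{2^{-|\cH|-1}}$. If some subfamily is cyclic, then Equation \ref{eq:main} for that subfamily with $\delta=\gamma^2$ gives $W_0(\Gamma)\gtrsim1$. Hence
\begin{equation}\label{eq:beta}
\lim_{\Gamma\downarrow1}W_0(\Gamma)=0\iff\text{every subfamily of $\cH$ is acyclic.}
\end{equation}
The condition on the right is known as $\beta$-acyclicity \cite{Fagin1983}.

\subsection{Example}\label{sec:example2}

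Monotone missingness belongs to the first regime of Equation \ref{eq:main}. Two confounders, either of which may be missing, give $\cH=\{\{1\},\{2\}\}$ and belong to the second. Three confounders, any one of which may be missing, give $\cH=\{\{1,2\},\{1,3\},\{2,3\}\}$ and belong to the third.

The following example shows how the amplification arises, and why this section needs an overlap condition while the previous one did not. Let $U_1$ and $U_2$ be binary. In both exposure groups, let the patterns $V$, $\{1\}$ and $\{2\}$ have probabilities
\begin{align*}
&(0.10,0.54,0.36)\quad\text{if }U=(1,1)\\
&(0.10,0.36,0.54)\quad\text{if }U=(0,0)\\
&(0.10,0.45,0.45)\quad\text{otherwise}
\end{align*}
so that $\Gamma=1.5$. Let two thirds of the exposed have $U=(0,0)$ with $q_1=1/2$, and let the rest have $U=(1,1)$ with $q_1=1$. Let all the unexposed have $U=(1,0)$ with $q_1=0$. Take $q_0\equiv1/2$.

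Among the exposed with $D=1$, the two confounders always agree. However, $U_1=1$ in 60\% of the cases with pattern $\{1\}$, whereas $U_2=1$ in only 40\% of those with pattern $\{2\}$. The fitted model reconciles these figures by inventing a discordant subgroup:
\[
g(0,0)=g(1,1)=0.46,\qquad g(1,0)=0.08.
\]
Indeed, the left-hand side of Equation \ref{eq:foc} equals $1$ in these three cells and $18/23$ in the fourth. By Equation \ref{eq:cert} in the appendix, $g$ is the unique maximizer. For the other three values of $(d,e)$, the maximizer is the true point mass. So $\tilde q_1(1,0)=1$, although $q_1(1,0)=0$.

Now approach this example through positive distributions with the same mechanism and $q_0\equiv1/2$. Then $\tilde q_0\equiv1/2$, and the maximizers converge (see the appendix). Thus, the bias of $RD_{MI}$ tends to $p(E=0)$, which can be arbitrarily close to $1$. In contrast, the bias of $RD_{CC}$ is below $0.21$ by Equation \ref{eq:CC}.

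\section{Discussion}\label{sec:discussion}

When the confounders share one missingness indicator, saturated multiple imputation has a smaller worst-case bias than complete case analysis for the risk difference, though not for the risk ratio. When they do not, even the former advantage can be lost. The likelihood tries to match the marginal distributions seen in different patterns. If these are slightly distorted in different directions, matching them may require a large change in the joint distribution, and only the complete cases resist that change.

Our results have limitations. They concern an infinite sample and a saturated model, and so they do not cover parametric imputation models. The constants in Equation \ref{eq:one} are sharp over all distributions, but narrower bounds may exist for a given observed distribution. Equation \ref{eq:main} is sharp only up to constant factors, and its last two lower bounds use a number of categories that grows as $\gamma$ and $\delta$ shrink. We have not determined the exact rate of convergence in Equation \ref{eq:beta}.

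\section*{Appendix: On the Sharpness of the Bias Bounds}

\subsection*{One indicator}

Call the response probability $p(R=0|e,u)$ low if it is $1/(1+\Gamma)$, and high if it is $\Gamma/(1+\Gamma)$. Any mechanism with these two values satisfies Equation \ref{eq:Gamma}. Some of the parameters below equal zero or one. This is harmless, because the expressions in Equations \ref{eq:odds} and \ref{eq:x} define $\tilde q_e$, $x_e$ and $\tilde x_e$ as continuous functions of $p(U|E)$, $q_0$ and $q_1$ wherever $p(D|E)>0$. So the values obtained are limits over positive distributions.

For $B(\Gamma)$, let $U$ have four categories, with high response in categories $1$ and $4$ and low response in $2$ and $3$. The exposed are split evenly between $3$ and $4$, with $q_1(3)=1$ and $q_1(4)=0$. Then $\tilde q_1=T(q_1)$ by Equation \ref{eq:odds}. The unexposed are split between $1$ and $2$ in the ratio $1:\sqrt\Gamma$, and $q_0\equiv1/2$. Then $\tilde x_0=x_0$, and the weights in $\tilde x_1$ are $\rho(1)=\sqrt\Gamma$ and $\rho(2)=1/\sqrt\Gamma$. This gives equality in Equation \ref{eq:kant}. Choosing
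\[
q_1(1)=\frac{\Gamma^{3/4}-1}{\Gamma-1},\qquad q_1(2)=\frac{\Gamma^{1/4}-1}{\Gamma-1}
\]
gives equality in Equation \ref{eq:amgm}. The bias is $p(E=0)B(\Gamma)$, and we let $p(E=0)\to1$.

For $\Gamma^4$, let $p(E=1)=1/2$. Give exposure group $e$ three categories of its own, with probabilities $(1-t-t^3,t,t^3)$, on which $q_e=(0,0,1)$ and $q_{1-e}=(0,t,0)$. Let the response be (high, low, low) in the categories of the exposed, and (low, high, high) in those of the unexposed. Then $RR_{true}=1$ and $p(D=1,E=e)=t^3/2$. As $t\to0$, Equations \ref{eq:odds} and \ref{eq:x} give $\tilde x_1/t^2\to\Gamma^2$ and $\tilde x_0/t^2\to\Gamma^{-2}$. So $RR_{MI}\to\Gamma^4$.

For $2\tanh(\gamma/4)$, let $U$ be independent of $E$, with two categories in the ratio $1:\sqrt\Gamma$. Let the first have high response and $q_1-q_0=1$, and the second low response and $q_1-q_0=-1$. The ratio among the complete cases is $\sqrt\Gamma:1$, so both forms of complete case analysis have bias $2(\sqrt\Gamma-1)/(\sqrt\Gamma+1)=2\tanh(\gamma/4)$.

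\subsection*{Two facts about the likelihood}

Allow the $b^S$ in Equation \ref{eq:L} to have zeros. Let $g$ be a distribution with $g_S>0$ wherever $b^S>0$. Let $K(u)$ be the left-hand side of Equation \ref{eq:foc}, omitting the terms with $b^S(u_S)=0$. If $K\le1$ everywhere, then $\log z\le z-1$ gives
\begin{equation}\label{eq:cert}
L(h)-L(g)\le\sum_uh(u)K(u)-1\le0
\end{equation}
for every $h$. Equality throughout requires that $h_S=g_S$ wherever $b^S>0$.

Second, suppose that the coefficients of likelihoods $L_t$ converge to those of $L$, and that $L$ has a unique maximizer $g$. Then the maximizers $g_t$ of $L_t$ converge to $g$. To see this, let $g_t\to g'$ along a subsequence. All the terms of $L_t$ are nonpositive, so $L(g')\ge\limsup L_t(g_t)\ge\lim L_t(h)=L(h)$ for every positive $h$. Letting $h\to g$ shows that $g'=g$.

\subsection*{A general construction}

We now turn to the lower bounds in Equation \ref{eq:main}. Put $w_V=\delta$, and $w_S=w=(1-\delta)/|\cH|\ge c$ for $S\in\cH$. Let
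\[
\varepsilon=\frac{\tanh(\gamma/8)}{|\cH|},\qquad\kappa=\frac{1+\varepsilon}{1-\varepsilon}
\]
so that $\varepsilon\asymp\gamma$ and $\kappa^4\le\Gamma$. Confounders that a construction does not mention have a single category.

Take positive distributions $F^S$ of $U$ for $S\in\cH^+$, with $1/\kappa\le F^S/F^V\le\kappa$. Let $f=\sum_Sw_SF^S$, and let $g^F$ maximize Equation \ref{eq:L} with $b^S=(F^S)_S$. Let $U\sim f$, let $E$ be an independent fair coin, and set
\[
p(O=S|E=0,u)=w_S\,\frac{F^S(u)}{f(u)},\qquad p(O=S|E=1,u)=w_S.
\]
Equations \ref{eq:Gamma}, \ref{eq:overlap} and \ref{eq:freq} hold, the first because $\kappa^{-2}\le F^S/f\le\kappa^2$. Set $q_0\equiv1/2$. Set $q_1=3/4$ where $g^F>f$, and $q_1=1/4$ elsewhere. Imputation recovers the true distribution among the exposed, and it returns $g^F$ for both outcomes among the unexposed. Thus $\tilde q_e=q_e$ and $\tilde p(U)=(f+g^F)/2$, which gives
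\begin{equation}\label{eq:embed}
W\ge RD_{MI}-RD_{true}=\|g^F-f\|/8.
\end{equation}

As a first application, choose $j$ outside some member of $\cH$, and let $U_j$ be binary. Let $F^S$ be uniform if $j\in S$, and $((1+\varepsilon)/2,(1-\varepsilon)/2)$ otherwise. Then $g^F$ is uniform and $\|g^F-f\|\ge w\varepsilon$. So $W\gtrsim\gamma$ for every $\cH$, which settles the first regime.

For the other regimes, we choose the fitted distribution first and the data afterwards. Let $g$ be uniform on a set $\cX$ of values of $U$, and let $\Ex$ denote expectation under $g$. Let $\bar\cX\supseteq\cX$ be the set of those $u$ with $g_S(u_S)>0$ for all $S\in\cH$. Suppose that we have functions $\phi_S$ on the supports of the $g_S$, whose sum $\Phi(u)=\sum_{S\in\cH}\phi_S(u_S)$ is thus defined on $\bar\cX$, such that
\begin{itemize}
\item[(i)] $\Ex\phi_S=0$ and $\delta|\phi_S|\le\varepsilon w$ for all $S\in\cH$,
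\item[(ii)] $|\Ex[\Phi|U_S]|\le\varepsilon$ for all $S\in\cH$, and
\item[(iii)] $|\Phi|\le1/2$ on $\bar\cX$.
\end{itemize}
Define the distributions
\[
a=b^V=g\,(1+\Phi),\qquad b^S=g_S\,(1-\delta\phi_S/w)\quad\text{for }S\in\cH.
\]
Then $K=1$ on $\cX$, and $K=1-\delta(1+\Phi)<1$ on $\bar\cX\setminus\cX$. Outside $\bar\cX$, at most $|\cH|-1$ terms are present, so $K\le(|\cH|-1)w(1+\varepsilon)\le1$. By Equation \ref{eq:cert}, and since $a>0$ on $\cX$, the unique maximizer of $L$ is $g$. Moreover,
\[
\frac{b^S}{a_S}=\frac{1-\delta\phi_S/w}{1+\Ex[\Phi|U_S]}\in[1/\kappa,\kappa]
\]
on the common support of $b^S$ and $a_S$.

Now mix $a$ and each $b^S$ with the uniform distribution on all their possible values, giving the latter weight $t$. They become positive, and the ratios stay in $[1/\kappa,\kappa]$. Put $F^S(u)=b^S(u_S)\,a(u|u_S)$, as in the complete-case restriction of \cite{Little1993}. Then Equation \ref{eq:embed} applies, and $\|f-a\|\le\kappa-1$. As $t\to0$, we have $g^F\to g$ and $\|g-a\|\to\Ex|\Phi|$. Hence $8W\ge\Ex|\Phi|-(\kappa-1)$. Since $\kappa-1\lesssim\gamma\lesssim W$, we conclude that
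\begin{equation}\label{eq:Phi}
W\gtrsim\Ex|\Phi|.
\end{equation}

It remains to find $\cX$ and the $\phi_S$. In both constructions, we use $\lambda=\varepsilon w/16\le\gamma/128$, an integer $1\le n\le\delta^{-1/2}$, and the tent function
\[
\psi(i)=\min(i+1,n-i),\qquad0\le i<n.
\]
It equals $1$ at both ends, changes by at most $1$ per step, and has average at least $n/4$. In both constructions, $\Ex\Phi=0$ and $|\phi_S|\le2\lambda n^2$. Subtracting from each $\phi_S$ its mean then leaves $\Phi$ unchanged and ensures (i). So we only check (ii) and (iii).

We also use the graph whose vertices are the confounders recorded in some member of $\cH$, two of them being adjacent if some member contains both. By \cite{Beeri1983}, $\cH$ is acyclic if and only if this graph has no chordless cycle of length four or more and each of its cliques is contained in a member of $\cH$.

\subsection*{Acyclic families}

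Let $\cH$ be acyclic with no largest member. The graph is not complete, since otherwise its vertex set would be a largest member. So there are two confounders, each recorded in some member of $\cH$, that no member records together.

Take the path with vertices $0,\ldots,2n$. Let $\cX$ be its set of edges, and let the two confounders be the even and the odd end of the edge. Let $\Phi$ be $\lambda\psi(i)$ on the edge $\{2i,2i+1\}$, and $-\lambda\psi(i)$ on the edge $\{2i+1,2i+2\}$. Label vertex $0$ with zero, and label the other vertices in turn so that the two labels of each edge add up to its value of $\Phi$. The labels are at most $2\lambda n^2$ in absolute value. Those of the even vertices define $\phi_S$ for one pattern that records the first confounder, and those of the odd vertices do so for one pattern that records the second. The other $\phi_S$ are zero.

The values of $\Phi$ on the edges at any vertex add up to at most $\lambda$ in absolute value, and each member of $\cH$ reveals at most one vertex. This gives (ii). Take $n=\lfloor\min(\delta^{-1/2},\gamma^{-1/2})\rfloor$. Then $|\Phi|\le4\lambda n^2\le1/2$ on $\bar\cX$, which is (iii). Since $\Ex|\Phi|\ge\lambda n/4$, Equation \ref{eq:Phi} gives $W\gtrsim\min(\gamma/\sqrt\delta,\sqrt\gamma)$.

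\subsection*{Cyclic families}

On the path, $n$ was limited by the values of $\Phi$ outside $\cX$. A cyclic family lets us arrange that $\bar\cX=\cX$. For $0\le i,j<n$, consider the triangles
\begin{align*}
\Delta^+_{ij}&=\{(i,j),(i+1,j),(i,j+1)\}\\
\Delta^-_{ij}&=\{(i+1,j),(i,j+1),(i+1,j+1)\}
\end{align*}
which tile a square. Give the vertex $(i,j)$ the color $i+2j$ modulo $3$. Each triangle has one corner of each color, and we denote these corners by $A_1,A_2,A_3$. Any three pairwise adjacent vertices of the tiling form one of its triangles. Define
\[
\Phi_0(\Delta^\pm_{ij})=\pm\lambda\,\psi(i)\psi(j)/n.
\]
Then $|\Phi_0|\le\lambda n$. For a uniformly chosen triangle, $\Ex\Phi_0=0$ and $\Ex|\Phi_0|\ge\lambda n/16$. An interior edge lies in two triangles, on which $\Phi_0$ has opposite signs and absolute values that differ by at most $\lambda$. A boundary edge lies in one triangle, on which $|\Phi_0|\le\lambda$. Therefore, the conditional mean of $\Phi_0$ given any two corners, or fewer, is at most $\lambda$ in absolute value.

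Next, label the horizontal edges and the leftmost vertical edges with zero. Traverse each row of $2n$ triangles from left to right. Each triangle has one unlabeled edge when it is reached, and we label this edge so that the three labels add up to $\Phi_0$. This gives functions bounded by $2\lambda n^2$ such that
\begin{equation}\label{eq:labels}
\Phi_0=\chi_{12}(A_1,A_2)+\chi_{23}(A_2,A_3)+\chi_{13}(A_1,A_3).
\end{equation}

We embed the tiling in $\cH$ in one of two ways. Suppose first that the graph has a chordless cycle $v_1,\ldots,v_m$ with $m\ge4$. Let $\cX$ consist of one point per triangle, with $U_{v_1}=A_1$, $U_{v_2}=A_2$ and $U_{v_3}=\cdots=U_{v_m}=A_3$. Assign the three terms in Equation \ref{eq:labels} to patterns that contain $\{v_1,v_2\}$, $\{v_2,v_3\}$ and $\{v_1,v_m\}$, respectively, and set the other $\phi_S$ to zero. Then $\Phi=\Phi_0$. No member of $\cH$ contains three vertices of the cycle, which gives (ii). Every consecutive pair of the cycle lies in some member. So, on $\bar\cX$, the copies of $A_3$ agree and the three corners are pairwise adjacent. Hence $\bar\cX=\cX$.

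Otherwise, some clique is contained in no member of $\cH$. Let $\{v_1,\ldots,v_m\}$ be a minimal one. Then $m\ge3$, and each of its proper subsets lies in some member. Let $U_{v_1},U_{v_2},U_{v_3}$ be the corners of a uniformly chosen triangle, and let $U_{v_4},\ldots,U_{v_m}$ be independent uniform signs. Let $\cX$ be the support of this distribution, and multiply Equation \ref{eq:labels} by the product of the signs to obtain $\Phi$. Each of the three terms omits one of $v_1,v_2,v_3$, so it can be assigned to a member of $\cH$. Every member misses either a sign, in which case the conditional mean of $\Phi$ is zero, or a corner. This gives (ii). Every pair of corners is recorded by some member, so again $\bar\cX=\cX$.

In both cases, take $n=\lfloor\min(\delta^{-1/2},\gamma^{-1})\rfloor$. Then $|\Phi|\le\lambda n\le1/2$ on $\bar\cX$, which is (iii). Equation \ref{eq:Phi} gives $W\gtrsim\lambda n\gtrsim\min(\gamma/\sqrt\delta,1)$, and the proof of Equation \ref{eq:main} is complete.

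\end{document}
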